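\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Dimensionality determination for arbitrary normal populations: a cliff criterion with universal chi-square bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Criteria based on gaps or ratios of eigenvalues read the dimension from a cliff in the scree plot. To decide what counts as a cliff, they use ridges tuned to a convergence rate, or limit laws that need a regular noise spectrum. We show that neither is needed for independent, identically distributed normal observations. We normalize the $j$th sample eigengap by its distances to the other sample eigenvalues. When the $j$th and $(j+1)$th population eigenvalues are equal, this statistic satisfies chi-square bounds for every sample size $n$, dimension $p$ and covariance matrix. If the observations are paired into complex vectors and $j\le n/2-2$, twice the statistic is stochastically dominated by $\chi^2_3$, and this is best possible. On the full real sample, for $j\le n-2$, its tail has every exponent below that of $\chi^2_2$, with a prefactor of order $\log(np)$. We obtain finite-sample tests of equal roots in any dimension, and a ridge-free criterion with guaranteed error control however dominating the leading eigenvalues are. When the relative population gap is large compared with $\{(j+\log\log np)/n\}^{1/2}$, the criterion detects it down to a threshold that no valid test can pass. An application to approximate factor models with normal, serially independent errors is given.

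\section{Introduction}

This paper is motivated by a question behind every eigenvalue-based rule for choosing the number of principal components or common factors. Can the scree plot (Cattell, 1966) show a cliff at an index where the population has none?

Let $Y_1,\ldots,Y_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$. An unknown mean only replaces $n$ by $n-1$. Write $\mathbf Y=(Y_1,\ldots,Y_n)$ and let $\hat\lambda_1\ge\cdots\ge\hat\lambda_n$ be the eigenvalues of the $n\times n$ matrix $\mathbf Y^\top\mathbf Y/n$. When $p<n$, the last $n-p$ of them are zero. A principal subspace of dimension $j$ is well defined exactly when the hypothesis
\begin{equation}\label{null}
H_j:\ \lambda_j=\lambda_{j+1}
\end{equation}
is false. All other eigenvalues are nuisance parameters.

Zhu, Wang and Zhu (2016) pointed out that criteria defined by a global extremum are drawn to the dominating eigenvalues. Their thresholding double ridge ratio criterion (TDRR) instead reports the last index at which a ratio of successive ratios crosses a threshold. This counters underdetermination, but a single false cliff anywhere in the spectrum now causes overdetermination. The ridges guard against that. They must be matched to the fluctuations of the noise eigenvalues, which depend on the unknown part of $\Sigma$.

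There are three main approaches to calibrating a sample gap. The first keeps $p$ fixed and the remaining eigenvalues well separated from the tested ones (Bartlett, 1954; Lawley, 1956; Anderson, 1963; James, 1969). A recent preprint (arXiv:2612.16989) treats $H_1$ in growing dimension, again under such a separation. The second assumes white noise. It includes the exact tests of Choi et al. (2017) and the simulated ridges of Zeng and Zhu (2019). The third uses the behavior of large random matrices at a regular spectral edge (Onatski, 2009, 2010; Ding and Yang, 2022). The closest work in this line is D\"ornemann and Lopes (2025), who estimate the scale of the leading gaps when $p/n$ converges and the population spectrum is bounded and has a limit. Several of these results allow non-normal data. To our knowledge, none controls the level of a test of (\ref{null}) over all covariance matrices, even for normal data. The difficulty is that the null law of a gap may be of classical, bulk, edge or intermediate type, and the regime is unknown.

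We show that one statistic handles all the regimes. For $1\le j\le J_0:=\min(n-2,p-1)$, define the \emph{cliff statistic}
\begin{equation}\label{T}
T_j=\sum_{k\le n,\ k\ne j,j+1}\left(\frac{\hat\lambda_j-\hat\lambda_{j+1}}{\hat\lambda_j+\hat\lambda_{j+1}-2\hat\lambda_k}\right)^2 .
\end{equation}
It has the following features. All assume the normal model above, and none restricts the ratio $p/n$ or the size of the leading eigenvalues.
\begin{enumerate}
\item Let $T_j^c$ be the same statistic computed from $N=\lfloor n/2\rfloor$ complex pairs of observations, with $j\le N-2$. Under $H_j$,
\[
P(2T_j^c>x)\le P(\chi_3^2>x)\quad\hbox{for all }x,\ n,\ p\hbox{ and }\Sigma .
\]
Thus the classical limit is the worst case. A noncentral version gives a finite-sample lower confidence bound for the population gap.
\item On the full real sample, $H_j$ implies $Ee^{\gamma T_j}\le C_\gamma\log(np)$ for every $\gamma<1/2$, and one may take $C_{1/4}=70$. No such bound holds for $\gamma>1/2$.
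\item Consequently, all indices can be scanned with explicit thresholds. With probability at least $1-\alpha$, every reported cliff is a population gap at exactly that index.
\item Put $K_j=\sum_{k>j}\lambda_k^2/(\lambda_j-\lambda_k)^2$ and $g_j=1-\lambda_{j+1}/\lambda_j$. The statistic $T_j$ detects the gap if $K_j\le(1-\epsilon)n$ and $ng_j^2$ is large compared with $j+\log\log(np)$. No test of $H_j$ is consistent if $K_j\ge(1+\epsilon)n$.
\end{enumerate}
The first two items are the main results. The boundary $K_j=n$ is a finite-sample form of a known phase transition (Baik et al., 2005; Bai and Yao, 2012). The point of the last item is that validity over all $\Sigma$ does not move this boundary.

Section~2 reviews the classical tests. Section~3 constructs the criterion and states its properties. Section~4 treats approximate factor models, Section~5 gives examples, and Section~6 discusses limitations. All proofs are in the appendix.

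\section{A Brief Review on Tests for Equal Roots}

Let $\bar\lambda=(\hat\lambda_j+\hat\lambda_{j+1})/2$ and $\zeta=(\hat\lambda_j-\hat\lambda_{j+1})/(2\bar\lambda)$. For fixed $p$ and a root of multiplicity exactly two, the likelihood ratio statistic $-n\log(1-\zeta^2)$ converges to $\chi^2_2$ (Anderson, 1963). For the two smallest roots, Lawley (1956) improved the approximation by replacing the multiplier $n$ with
\[
n-p+1+\sum_{k\le p,\ k\ne j,j+1}\frac{\bar\lambda^2}{(\hat\lambda_k-\bar\lambda)^2}.
\]
James (1969) explained the last sum by conditioning on the other sample roots in a Laplace approximation to the joint density.

When $p\le n$, the statistic $T_j$ is $\zeta^2$ times one less than Lawley's multiplier. Its form is therefore classical. Sums of inverse squared spacings also appear in the factor number estimate of Qiu et al. (2023). In Lawley's theory the sum is a correction of relative order $1/n$. Here it may exceed $n$ by an arbitrarily large factor, and we show that it still normalizes the gap.

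\section{Thresholding Cliff Estimation}

\subsection{The Motivation and Criterion Construction}

{\it From one double ratio to all of them:}
Write $\hat\delta_j=\hat\lambda_j-\hat\lambda_{j+1}$. The term $k=j+2$ of (\ref{T}) equals $(1+2\hat\delta_{j+1}/\hat\delta_j)^{-2}$. It is a ridge-free analogue of the second-round ratio of TDRR. One such ratio is unstable, since $\hat\delta_{j+1}$ can be small by chance. In $T_j$ every term is at most one, so no single coincidence can make the sum large. The statistic is also unchanged when all eigenvalues are shifted or rescaled.

{\it Paired statistic:}
As in Onatski (2009), form $Y_i^c=(Y_i+\sqrt{-1}\,Y_{N+i})/\sqrt2$ for $i\le N=\lfloor n/2\rfloor$, and put $\mathbf Y_c=(Y_1^c,\ldots,Y_N^c)$. Let $\hat\lambda_1^c\ge\cdots\ge\hat\lambda_N^c$ be the eigenvalues of $\mathbf Y_c^*\mathbf Y_c/N$. Define $T_j^c$, $\hat\delta_j^c$ and $\bar\lambda^c$ from these $N$ numbers as before.

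{\it Thresholding cliff criterion:}
Fix $0<\alpha<1$ and $J\le J_0$, where $J=J_0$ is allowed. With $\max\emptyset=0$, define
\begin{equation}\label{qhat}
\hat q=\max\{j\le J:\ T_j>\tau_j\},\qquad \tau_j=4\log\{85j^3\log(np)/\alpha\}.
\end{equation}

\subsection{Bounds Valid for Every Covariance Matrix}

Let $\chi_3^2(\nu)$ denote a chi-square variable with three degrees of freedom and noncentrality $\nu$. Put
\[
\theta_j=\frac1{\lambda_{j+1}}-\frac1{\lambda_j},\qquad
\nu_j=\frac{N^2\theta_j^2}{2\sum_{k\le N,\,k\ne j,j+1}(\bar\lambda^c-\hat\lambda_k^c)^{-2}} .
\]

\begin{theorem}\label{thm-complex}
Let $\Sigma$ be any positive definite matrix and $1\le j\le\min(N-2,p-1)$. Conditionally on $\bar\lambda^c$ and $\{\hat\lambda_k^c:k\ne j,j+1\}$, the variable $2T_j^c$ is stochastically dominated by $\chi_3^2(\nu_j)$. Under $H_j$, for all $x,t>0$,
\[
P(2T_j^c>x)\le P(\chi_3^2>x),\qquad P(\hat\delta_{j+1}^c\le t\hat\delta_j^c)\le30t^2 .
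\]
\end{theorem}

For example, rejecting $H_j$ when $2T_j^c>7.82$ has level at most $5\%$ in every dimension. The first inequality becomes an equality in the limit $N\to\infty$ when $p=2$ and $\Sigma=I$. The second calibrates a double ratio with no ridge. Inverting the conditional bound in $\theta_j$ gives a lower confidence limit for $\theta_j$ with at least the nominal coverage.

Pairing halves the number of observations, which matters in high dimension. The next theorem uses all of them.

\begin{theorem}\label{thm-real}
For each $0<\gamma<1/2$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for all $n$, $p$, $1\le j\le J_0$ and all positive definite $\Sigma$ satisfying $H_j$,
\[
Ee^{\gamma T_j}\le C_\gamma\log(np).
\]
One may take $C_{1/4}=70$. Hence, for every positive definite $\Sigma$,
\begin{equation}\label{fwer}
P\big(\lambda_j>\lambda_{j+1}\hbox{ for every }j\le J_0\hbox{ with }T_j>\tau_j\big)\ge1-\alpha .
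\end{equation}
\end{theorem}

When $p=2$ and $\Sigma=I$, the variable $T_1/(n-2)$ has the Beta$(1,(n-1)/2)$ law. Then $Ee^{\gamma T_1}$ grows exponentially in $n$ for $\gamma>1/2$, so the range of $\gamma$ cannot be extended past $1/2$. The dimension enters the thresholds only through $\log\log(np)$.

\subsection{When a Gap Can Be Identified and When It Cannot}

Recall $K_j$ and $g_j$ from Section~1, with $K_j=\infty$ under $H_j$. Below, $c$ and $C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$.

\begin{theorem}\label{thm-power}
Let $\Sigma$ be positive definite, $1\le j\le J_0$ and $0<\epsilon<1$.
\begin{itemize}
\item[(I)] Let $\phi(\mathbf Y)\in[0,1]$ be any test that has level $\alpha$ over all covariance matrices satisfying $H_j$. Then $E_\Sigma\phi\le(1-g_j^2)^{-n/4}\sqrt\alpha$. If $K_j\ge(1+\epsilon)n$, then also $E_\Sigma\phi\le C_\epsilon\sqrt\alpha$.
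\item[(II)] If $K_j\le(1-\epsilon)n$ and $\kappa_j:=\epsilon^4ng_j^2\ge Cj$, then $P(T_j\le c\kappa_j)\le C\kappa_j^{-2}$.
\end{itemize}
\end{theorem}

For spikes over white noise, the impossibility of detection below the transition is due to Onatski et al. (2013); see also Perry et al. (2018). Dobriban (2017) studied linear spectral statistics under a general known noise spectrum. Part~(I) covers all tests and all spectra. Applied to our own test, it also shows that gaps with $K_j\ge(1+\epsilon)n$ rarely produce cliffs. The natural target of (\ref{qhat}) is therefore
\[
q=\max\{j\le J:\ K_j<n\}.
\]

\begin{theorem}\label{thm-order}
Let $0<\epsilon<1$. If $K_j\ge(1+\epsilon)n$ for $q<j\le J$, then $P(\hat q>q)\le C_\epsilon\sqrt\alpha$. If $q\ge1$, $K_q\le(1-\epsilon)n$ and $\kappa_q\ge C(q+\tau_q)$, then $P(\hat q<q)\le C\kappa_q^{-2}$.
\end{theorem}

The eigenvalues $\lambda_1,\ldots,\lambda_{q-1}$ do not appear in these conditions. They may be equal, close to one another, or of entirely different orders.

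\section{Determining the Number of Common Factors}

Consider the approximate factor model $\mathbf Y=\mathbf{BF}+\mathbf U$, where $\mathbf B$ is $p\times d$ and $\mathbf F$ is $d\times n$. If the columns of $\mathbf Y$ are independent and identically normal, Section~3 applies directly. We now let the factors be heavy tailed, serially dependent or nonrandom. With a common threshold $\tau_n^*$, define
\[
\hat d=\max\{j\le J:\ T_j>\tau_n^*\}.
\]
Assume the following conditions as $n\to\infty$, where $p$ and $J$ may depend on $n$.
\begin{itemize}
\item[B1.] The columns of $\mathbf U$ are independent $N(0,\Psi)$ with $\Psi$ positive definite, and $\mathbf U$ is independent of $\mathbf{BF}$. The number $d\ge1$ is fixed and $d\le J\le J_0-d$.
\item[B2.] For a fixed $\epsilon>0$, the quantities $K_i$ computed from $\Psi$ satisfy $K_i\ge(1+\epsilon)n$ for all $i\le J+d$.
\item[B3.] With probability tending to one, the $d$th eigenvalue of $(\mathbf{BF})^\top\mathbf{BF}$ is at least $C\{n\|\Psi\|+(n\tr\Psi^2)^{1/2}\}$, for a sufficiently large absolute constant $C$.
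\end{itemize}
Condition B2 says that the errors have no identifiable gap of their own. It holds whenever $\tr\Psi^2\ge3n\|\Psi\|^2$, since then $K_i\ge\tr\Psi^2/\|\Psi\|^2-i\ge2n$. This covers every $\Psi$ with bounded condition number when $p/n\to\infty$. It also holds if the first $J+d$ ratios of successive eigenvalues of $\Psi$ are at most $1+(2n)^{-1/2}$.

\begin{theorem}\label{thm-factor}
Under Conditions B1--B3, if $\tau_n^*/\log(n\log p)\to\infty$ and $\tau_n^*/n\to0$, then $P(\hat d=d)\to1$.
\end{theorem}

In the range $\log p=O(n^h)$ considered by Zhu et al. (2016), one may take $\tau_n^*=\log^2n$. For bounded $\Psi$, Condition B3 asks for eigenvalues of order $n+\sqrt{np}$, whereas pervasive factors have order $np$.

\section{Examples}

These examples are direct consequences of Theorems~\ref{thm-real}--\ref{thm-order}, with $J=J_0$ and $\alpha=1/\log n$.

\medskip\noindent{\bf Example 1.} (Dominating eigenvalues.) Let $\lambda_{q+1}=\cdots=\lambda_p=\sigma^2$ be unknown. Then $P(\hat q>q)\le\alpha$ for every $n$. Suppose that $\lambda_q\ge\sigma^2\{1+(1+\epsilon)\sqrt{p/n}\}$. Then $K_q\le n/(1+\epsilon)^2$ and $ng_q^2\ge\min(n,p)/4$. Hence $\hat q$ is consistent whenever $q+\log\log(np)=o\{\min(n,p)\}$.

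\medskip\noindent{\bf Example 2.} (Local models.) Fix $p$ and let $\Sigma=\sigma^2I+\Lambda_1+C_n\Lambda_2$ with $C_n\downarrow0$. Here $\Lambda_1$ and $\Lambda_2$ are positive semidefinite, and $\Lambda_1$ and $\Lambda_1+\Lambda_2$ have ranks $q_1<q_2<p$. Then $\lambda_{q_2}-\sigma^2$ is of order $C_n$. We have $P(\hat q=q_2)\to1$ if $nC_n^2/\log\log n\to\infty$, and $P(\hat q=q_1)\to1$ if $nC_n^2\to0$. The same rule gives both conclusions, with no ridge depending on $C_n$.

\medskip\noindent{\bf Example 3.} (Ultra-high dimension.) Fix $q$ and put $s^2=n^{-1}\sum_{k>q}\lambda_k^2$. Suppose that $\lambda_{q+1}=o(s)$ and $\log\log p=o(n)$. If $\lambda_q\ge(1+\epsilon)s$, then $P(\hat q=q)\to1$. If $\lambda_q\le(1-\epsilon)s$, no test of $H_q$ is consistent.

\section{Concluding Remarks}

For normal samples, the spacings of the scree plot suffice to calibrate its cliffs, whatever the covariance matrix. Several limitations remain.

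For real data we have not proved stochastic domination by $\chi_2^2$, and we do not know whether the factor $\log(np)$ is needed. The explicit constants in Theorem~\ref{thm-real} are conservative. For $n=p=1000$ they give a $5\%$ critical value of about $40$ at a single index, so the paired test may be preferable in moderate samples. We have not carried out a simulation study.

The null bounds hold at every admissible index, but the power bound needs $ng_j^2$ to be large compared with $j$. Finally, normality and serial independence of the errors are used in an essential way. Our results do not cover the target matrices of sufficient dimension reduction.

\section{Appendix: Proofs}

\subsection{Notation and Standard Facts}

We use unnormalized eigenvalues $x_1\ge x_2\ge\cdots$, extended by zeros. Fix $j$. A prime on a sum or product means that $k=j,j+1$ are omitted. Put
\[
m=\frac{x_j+x_{j+1}}2,\quad r=\frac{x_j-x_{j+1}}2,\quad \xi_k=\frac r{m-x_k},\quad\zeta=\frac rm,\quad v=\frac{r^2}m ,
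\]
so that the cliff statistic is $T=\sum'\xi_k^2$.

Let $X$ be $p\times n$, with independent centered normal columns of covariance $\Sigma$, real ($\beta=1$) or circular complex ($\beta=2$). The $M=\min(n,p)$ nonzero eigenvalues of $X^*X$ have density proportional to
\begin{equation}\label{density}
\prod_{i<k\le M}(x_i-x_k)^\beta\prod_{i\le M}x_i^{\beta(|n-p|+1)/2-1}\,I_\beta(x).
\end{equation}
Here $I_\beta(x)=\int\exp[-\frac\beta2\tr\{\Sigma^{-1}U\diag(x_1,\ldots,x_p)U^*\}]\,dU$, with Haar measure on the orthogonal or unitary group. This follows from the Jacobian of the singular value decomposition; see James (1964) for $p\le n$. We also use that multiplying a density on the line by a nonincreasing function, and renormalizing, makes the law stochastically smaller.

If $D$ is positive semidefinite and $Z$ is a standard normal matrix with $k$ columns, then for $u\ge k$,
\begin{equation}\label{conc}
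P\big[\|Z^\top DZ-(\tr D)I\|>C\{(u\tr D^2)^{1/2}+u\|D\|\}\big]\le2e^{-u}.
\end{equation}
This is Bernstein's inequality combined with a $1/4$-net of the sphere (Vershynin, 2018, Chapters 2 and 4).

\subsection{Proofs}

\begin{lemma}\label{lem-mono}
Fix $m$ and $x_k$ for $k\ne j,j+1$, and write $\theta=\theta_j$. On the range of $r$ for which $x_1\ge\cdots\ge x_p$, the function
\[
H(r)=\frac{\theta r}{\sinh\theta r}\,I_2(x)\,{\prod_{k\le p}}'\{(m-x_k)^2-r^2\}
\]
is nonincreasing. The first factor is read as $1$ if $\theta=0$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem-mono}.}
By continuity, assume that the $x_i$ are distinct and that $a_i=-1/\lambda_i$ is strictly decreasing. Note that $a_j-a_{j+1}=\theta$. By the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980), $I_2(x)$ is a positive multiple, depending only on $a$, of $\det(e^{a_ix_k})/\prod_{i<k}(x_i-x_k)$.

Run $p$ independent standard Brownian motions with drifts $a_i$ from the points $x_i$. The probability that no two ever meet is $e^{-a^\top x}\det(e^{a_ix_k})$ (Biane et al., 2005). Indeed, this function is harmonic for the motion, is bounded on the ordered chamber, vanishes on its boundary, and tends to one along almost every path.

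Particles $j$ and $j+1$ never meet with probability $1-e^{-2\theta r}$. Let $\pi(r)$ be the probability of no collision at all, given this event. As a function of $r$, $e^{a^\top x}$ is proportional to $e^{\theta r}$. So the determinant is proportional to $\pi(r)\sinh\theta r$, and $H$ is proportional to $\pi$.

Under the conditioning, the half-distance of the pair is a one-dimensional diffusion started at $r$. It is independent of the midpoint of the pair and of the other particles, whose laws do not depend on $r$. Two such diffusions started at $r<r'$ can be coupled to stay ordered, by merging them when they meet. With the midpoint fixed, a wider pair meets a neighbor whenever a narrower pair does. Hence $\pi(r')\le\pi(r)$. \hfill$\Box$

\begin{lemma}\label{lem-small}
In the real case, for any positive definite $\Sigma$ and $j\le J_0$, we have $Ev^{-1/3}\le np\,\lambda_j^{-1/3}$.
\end{lemma}

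\noindent{\bf Proof of Lemma~\ref{lem-small}.}
Let $u=x_{j+1}/x_j$ and $D=(n-j)(p-j)/2$. Condition on $x_1,\ldots,x_j$ and on the ratios $x_k/x_{j+1}$ for $k>j+1$. The function $I_1$ is nonincreasing in each coordinate. By (\ref{density}), the conditional density of $u$ is therefore $u^{D-1}(1-u)$ times a nonincreasing function. Comparison with the Beta$(D,2)$ law gives $E\{u/(1-u)\}\le D$, so $E\zeta^{-1}\le1+2D\le np$.

Also $2m\ge x_j\ge\lambda_j\lambda_{\min}(Z^\top Z)$ for an $n\times j$ standard normal matrix $Z$. Since $E\tr(Z^\top Z)^{-1}=j/(n-j-1)\le n$, we get $Em^{-1}\le2n/\lambda_j\le np/\lambda_j$. Finally $v=m\zeta^2$, and H\"older's inequality gives $Ev^{-1/3}\le(Em^{-1})^{1/3}(E\zeta^{-1})^{2/3}$. \hfill$\Box$

\medskip
The next lemma is the main step for real data. It shows that a large cliff has a strong downward drift under the Wishart diffusion. For $x_1>\cdots>x_n>0$, put $b_i=\sum_{k\ne i}(x_i-x_k)^{-1}$ and
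\begin{equation}\label{gen}
\mathcal A=2\sum_{i=1}^nx_i(\partial_i^2+b_i\partial_i)+(p'-n+1)\sum_{i=1}^n\partial_i .
\end{equation}
Let $\mathcal B=(v/2)\mathcal A$ and $\Gamma(f,g)=v\sum_ix_i\,\partial_if\,\partial_ig$. Then
\[
\mathcal B(fg)=f\mathcal Bg+g\mathcal Bf+2\Gamma(f,g),\qquad
\mathcal B\varphi(f)=\varphi'(f)\mathcal Bf+\varphi''(f)\Gamma(f,f).
\]

\begin{lemma}\label{lem-drift}
Suppose that $p'\ge j+1$ and $0<\gamma\le1/2$. Put $\rho=T^{-1}\sum'\xi_k^3$ and $w=1-\zeta\rho\in[0,2]$. Then
\begin{align}
\mathcal BT+\gamma\Gamma(T,T)&\le-\{(1-2\gamma)w^2+(1-w)^2\}T^2+3wT,\label{d1}\\
\Gamma(T,v)&\le\tfrac94vT,\qquad\mathcal Bv\le(2-T/2)v.\label{d2}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem-drift}.}
We have $\xi_k\in(-1,0)$ for $k<j$ and $\xi_k\in(\zeta,1)$ for $k>j+1$. Hence $|\rho|\le1$ and
\begin{equation}\label{sign}
\xi_k(\xi_k-\zeta)\ge0 .
\end{equation}
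Put $P_i=\sum'\xi_k^i$, $Q_i=\sum'\xi_k^i/(1-\xi_k^2)$ and $e_0=Q_2-\frac12$. Thus $P_2=T$, $P_3=\rho T$ and $Q_1=P_1+Q_3$. Directly, $rb_j=Q_1-e_0$ and $rb_{j+1}=Q_1+e_0$. For $k\ne j,j+1$,
\[
\frac{x_k}m=1-\frac\zeta{\xi_k},\qquad rb_k=-\frac{2\xi_k}{1-\xi_k^2}+{\sum_{l\ne k}}'\frac{\xi_k\xi_l}{\xi_k-\xi_l}.
\]
Since $\partial_j=(\partial_m+\partial_r)/2$ and $\partial_{j+1}=(\partial_m-\partial_r)/2$,
\begin{align*}
\mathcal B={}&r^2\big(\tfrac12\partial_m^2+\tfrac12\partial_r^2+\zeta\partial_m\partial_r\big)
+\big\{(Q_1-\zeta e_0)r\partial_m+(\zeta Q_1-e_0)r\partial_r\big\}\\
&+{\sum}'(1-\zeta/\xi_k)r^2\partial_k^2+{\sum}'(1-\zeta/\xi_k)r^2b_k\partial_k
+\tfrac12(p'-n+1)v\sum_i\partial_i .
\end{align*}
The first derivatives of $T$ are $r\partial_rT=2P_2$, $r\partial_mT=-2P_3$ and $r\partial_kT=2\xi_k^3$. The second derivatives are $r^2\partial_r^2T=2P_2$, $r^2\partial_m\partial_rT=-4P_3$, $r^2\partial_m^2T=6P_4$ and $r^2\partial_k^2T=6\xi_k^4$.

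The last part of $\mathcal B$ annihilates $T$, which is shift invariant. This is why the dimension drops out. The first four parts give, in order,
\begin{gather*}
3P_4+P_2-4\zeta P_3,\qquad-2Q_1(P_3-\zeta P_2)-(2Q_2-1)(P_2-\zeta P_3),\qquad6(P_4-\zeta P_3),\\
-4(Q_4-\zeta Q_3)+2P_1P_3+P_2^2-3P_4-2\zeta(P_1P_2-P_3).
\end{gather*}
For the fourth we symmetrized the double sum into $\sum'_{k\ne l}\xi_k\xi_l\{\xi_k^2+\xi_k\xi_l+\xi_l^2-\zeta(\xi_k+\xi_l)\}$. On adding, the terms with $P_1$ cancel, and
\[
\mathcal BT=-T^2-2T{\sum}'\xi_k^2\frac{(\xi_k+\rho)(\xi_k-\zeta)}{1-\xi_k^2}
+(2-3\zeta\rho)T+6(P_4-\zeta P_3)-4(Q_4-\zeta Q_3).
\]
Also $\Gamma(T,T)=2\sigma T^2+4(P_6-\zeta P_5)$, where $\sigma=1+\rho^2-2\zeta\rho$.

By (\ref{sign}), at each $\xi=\xi_k$,
\[
\frac{(\xi+\rho)(\xi-\zeta)}{1-\xi^2}-\rho(\xi-\zeta)=\frac{\xi(\xi-\zeta)(1+\rho\xi)}{1-\xi^2}\ge0 .
\]
So the first two terms of $\mathcal BT$ sum to at most $-\{1+2\rho(\rho-\zeta)\}T^2=-(\sigma+\rho^2)T^2$. Next,
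\begin{align*}
&6(P_4-\zeta P_3)-4(Q_4-\zeta Q_3)+4\gamma(P_6-\zeta P_5)\\
&\qquad={\sum}'\xi_k^2\cdot\xi_k(\xi_k-\zeta)\Big(6+4\gamma\xi_k^2-\frac4{1-\xi_k^2}\Big)\le T .
\end{align*}
Here we used (\ref{sign}), that the bracket is at most $2-2\xi_k^2-4\xi_k^4$, and that $y(1+y)(2-2y^2-4y^4)<1$ on $[0,1]$. Therefore
\[
\mathcal BT+\gamma\Gamma(T,T)\le-\{(1-2\gamma)\sigma+\rho^2\}T^2+3wT .
\]
Since $\sigma\ge w^2$ and $\rho^2\ge(1-w)^2$, this proves (\ref{d1}).

For $v$ we have $r\partial_rv=2v$ and $r\partial_mv=-\zeta v$. Thus $\Gamma(T,v)=(2-\zeta^2-\zeta\rho)vT\le\frac94vT$. Similarly,
\[
\frac{\mathcal Bv}v=2+{\sum}'\frac{\zeta\xi_k-(2-\zeta^2)\xi_k^2}{1-\xi_k^2}+\frac{(n-p'-4)\zeta^2}2 .
\]
Each summand is at most $-\xi_k^2$, because this is equivalent to $\xi_k(\xi_k-\zeta)(1+\xi_k^2+\zeta\xi_k)\ge0$. Finally, $(n-p'-4)\zeta^2\le(n-j-1)\zeta^2\le T$. This proves (\ref{d2}). \hfill$\Box$

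\medskip
\noindent{\bf Proof of Theorem~\ref{thm-complex}.}
Apply (\ref{density}) with $\beta=2$ and sample size $N$. Given $m$ and the other eigenvalues, the density of $r$ is proportional to
\[
r^2\,{\prod_{k\le N}}'\{(m-x_k)^2-r^2\}\ {\prod_{k\le p}}'\{(m-x_k)^2-r^2\}\ I_2(x).
\]
This holds for both $p\le N$ and $p>N$, since the zeros in the longer product supply the factor $(x_jx_{j+1})^{|N-p|}$. The density is thus proportional to
\begin{equation}\label{cond}
r\,\frac{\sinh\theta r}\theta\ H(r)\,{\prod_{k\le N}}'(1-\xi_k^2)
\end{equation}
on an interval with left endpoint zero, and vanishes beyond it.

Put $W=\sum'_{k\le N}(m-x_k)^{-2}$, so that $T=Wr^2$. The function $(1-y)e^y$ decreases on $[0,1]$. By Lemma~\ref{lem-mono}, (\ref{cond}) is therefore $r\theta^{-1}\sinh(\theta r)e^{-Wr^2}$ times a nonincreasing function. Under the density proportional to the latter expression, $2Wr^2$ has the $\chi_3^2\{\theta^2/(2W)\}$ law. Since $x_k=N\hat\lambda_k^c$, this noncentrality is $\nu_j$. This proves the conditional statement and the first inequality.

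Under $H_j$, (\ref{cond}) also shows that $\xi_{j+2}$ is stochastically dominated by the law with density $\frac{15}2y^2(1-y^2)\le15(1-y)$ on $(0,1)$. The event $\hat\delta_{j+1}^c\le t\hat\delta_j^c$ implies $\xi_{j+2}\ge1-2t$. Its probability is at most $15(2t)^2/2=30t^2$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm-real}.}
Scale so that $\lambda_j=\lambda_{j+1}=1$.

{\it Step 1: a diffusion in which the gap starts closed.}
Let $B_1,\ldots,B_p$ be independent standard Brownian motions in $\mathbb R^n$. For $0\le t\le1$, put
\[
s_k(t)=(\lambda_k-1+t)_+,\qquad S_t=\sum_{k=1}^pB_k(s_k(t))B_k(s_k(t))^\top .
\]
Then $S_1$ has the law of $\mathbf Y^\top\mathbf Y$, and $S_0$ has rank at most $j-1$. For $t>0$, the number $p_t$ of indices with $s_k(t)>0$ is at least $j+1$. It is piecewise constant in $t$.

By It\^o's formula, the generator of $S_t$ is a differential operator in the entries of $S$, with coefficients linear in $S$ and $p_t$. On orthogonally invariant functions, at matrices with simple positive spectrum, it equals (\ref{gen}) with $p'=p_t$ (Bru, 1989). This identity holds for every value of $p_t$, since $p_t$ only multiplies the derivative in the direction of the identity matrix.

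The functions $v$, $\zeta$, $\rho$ and $T=r^2\tr(mI-S)^{-2}-2$ are smooth in $S$ on
\[
\mathcal O=\{x_{j-1}>x_j>x_{j+1}>x_{j+2},\ m>0\},\qquad x_0=\infty .
\]
By continuity, Lemma~\ref{lem-drift} holds at all positive semidefinite matrices in $\mathcal O$.

Almost surely $S_t\in\mathcal O$ for all $0<t\le1$. Otherwise the $p_t\times n$ matrix of active Brownian motions would have a repeated positive singular value, or rank at most $j$. These sets are finite unions of submanifolds of codimension at least $2$ and $(p_t-j)(n-j)\ge2$, respectively. Brownian motion does not hit them at positive times.

{\it Step 2: a Lyapunov function.}
Put
\[
h=16(1-t),\qquad\chi=\frac v{v+h},\qquad V_t=\chi e^{\gamma T}.
\]
Then $0\le V_t\le e^{\gamma n}$ and $V_1=e^{\gamma T}$. Moreover $V_t\to0$ as $t\downarrow0$, because $v\le m\to0$. This uses $\lambda_j=\lambda_{j+1}$, which makes the two eigenvalues leave zero at the same time.

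The function $\chi$ is concave in $v$, with $v\partial_v\chi=\chi(1-\chi)$ and $\partial_t\chi=16\chi/(v+h)$. Since $\mathcal A=(2/v)\mathcal B$,
\[
(\partial_t+\mathcal A)V\le\frac{2e^{\gamma T}}{v+h}\Big[\gamma\mathcal BT+\gamma^2\Gamma(T,T)+(1-\chi)\frac{2\gamma\Gamma(T,v)+\mathcal Bv}v+8\chi\Big].
\]
By Lemma~\ref{lem-drift}, the square bracket is at most
\begin{equation}\label{bracket}
-\gamma\{(1-2\gamma)w^2+(1-w)^2\}T^2+3\gamma wT+\max\{\tfrac12(9\gamma-1)T+2,\ 8\}.
\end{equation}
The coefficient of $-\gamma T^2$ is at least $(1-2\gamma)/(2-2\gamma)>0$. So $e^{\gamma T}$ times (\ref{bracket}) is bounded above by a constant $A_\gamma$.

For $\gamma=1/4$, maximizing the first two terms of (\ref{bracket}) over $w$ gives $-T^2/12+T/2+3/8$. The functions
\[
e^{T/4}\Big(-\frac{T^2}{12}+\frac{9T}8+\frac{19}8\Big)\quad\hbox{and}\quad e^{T/4}\Big(-\frac{T^2}{12}+\frac T2+\frac{67}8\Big)
\]
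attain their maxima at the positive roots of $2T^2-11T-165$ and $2T^2+4T-249$. The maxima are below $79$ and $62$. Thus $A_{1/4}=80$ is admissible.

{\it Step 3: integration.}
It\^o's formula, localization and the boundedness of $V$ give
\[
Ee^{\gamma T_j}\le\frac{A_\gamma}8\int_0^1E\frac1{v(S_{1-u})/16+u}\,du .
\]
The fraction inside the expectation is at most $1/u$, and also at most $(16/v)^{1/3}u^{-2/3}$. Lemma~\ref{lem-small}, applied to the positive variances $s_k(t)$, gives $Ev(S_t)^{-1/3}\le np\,t^{-1/3}$. Split the integral at $u_0=(np)^{-3}/16$. It is at most
\[
\log(1/u_0)+3(1-u_0)^{-1/3}\le3\log(np)+5.8\le7\log(np),
\]
since $np\ge6$. Hence $C_\gamma=7A_\gamma/8$ works, and $C_{1/4}=70$.

By Markov's inequality, $P(T_j>\tau_j)\le70\alpha/(85j^3)$ under $H_j$. Since $70\sum_jj^{-3}<85$, (\ref{fwer}) follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm-power}.}
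We may take $\Sigma$ diagonal and $\lambda_j>\lambda_{j+1}$.

{\it Proof of Part (I).}
Raising $\lambda_{j+1}$ to $\lambda_j$ gives a matrix $\Sigma'$ satisfying $H_j$, and $E_{\Sigma'}(dP_\Sigma/dP_{\Sigma'})^2=(1-g_j^2)^{-n/2}$. The first claim follows from the Cauchy--Schwarz inequality.

For the second we use a conditioned second moment, as in Perry et al. (2018). Let $h\in\mathbb R^p$ have independent random signs, with $h_k=0$ for $k\le j$ and
\[
h_k^2=\frac{\lambda_k}{K_j(\lambda_j-\lambda_k)}\quad(k>j),\qquad\hbox{so that}\qquad\sum_kh_k^4=\frac1{K_j}.
\]
Put $\Sigma_h=\Sigma^{1/2}(I+hh^\top)\Sigma^{1/2}$. Since $\sum_{k>j}\lambda_kh_k^2/(\lambda_j-\lambda_k)=1$, the largest eigenvalue of the lower block of $\Sigma_h$ is $\lambda_j$. So every $\Sigma_h$ satisfies $H_j$.

The matrix $Z=\Sigma^{-1/2}\mathbf Y$ is standard normal under $\Sigma$. Under $\Sigma_h$ it is a standard normal matrix plus $hf^\top$, with an independent $f\sim N(0,I_n)$. Condition $f$ on $|f|^2\le n$, which has probability at least $1/2$. The likelihood ratio of the resulting mixture is
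\[
L(Z)=E_{h,f}\exp(h^\top Zf-|h|^2|f|^2/2),
\]
and $E_\Sigma(L\phi)\le2\alpha$.

For independent copies $(h,f)$ and $(h',f')$, put $W=\langle h,h'\rangle\langle f,f'\rangle$. Then $E_\Sigma L^2=Ee^W$ and $E_\Sigma|\nabla L|^2=E(We^W)$. The variables $\langle f,f'\rangle$ and $\langle h,h'\rangle$ are independent and sub-Gaussian, with variance proxies $n$ and $1/K_j$. Hence, for $s^2=1+\epsilon/2$,
\[
Ee^{sW}\le E\exp(s^2n\langle h,h'\rangle^2/2)\le(1-s^2n/K_j)^{-1/2}\le C_\epsilon .
\]
So both second moments are at most some $A=A(\epsilon)$. By the Paley--Zygmund and Markov inequalities, the set $\mathcal G=\{L\ge1/2,\ |\nabla L|^2\le8A^2\}$ has probability at least $1/(8A)$.

We conclude with a lower tail argument from spin glass theory (Talagrand, 2003). The function $\log L$ is convex, and its gradient has norm at most $6A$ on $\mathcal G$. Thus $\log L(Z)\ge-\log2-6A\dist(Z,\mathcal G)$ for every $Z$. Gaussian concentration gives $E_\Sigma L^{-1}\le C_\epsilon$. Therefore $E_\Sigma\phi\le\{E_\Sigma(L\phi)E_\Sigma L^{-1}\}^{1/2}\le C_\epsilon\sqrt\alpha$.

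\smallskip
{\it Proof of Part (II).}
Scale so that $\lambda_j=1$, and write $g=g_j$ and $\kappa=\kappa_j$. We have $\mathbf Y^\top\mathbf Y=\sum_k\lambda_kz_kz_k^\top$ with independent $z_k\sim N(0,I_n)$. Let $S=\sum_{k>j}\lambda_kz_kz_k^\top$ have eigenvalues $\mu_1\ge\cdots\ge\mu_n$. Sums over $k$ in Steps 1 and 2 run over $k>j$. Put
\[
\psi(\omega)=n\omega+\sum_k\frac{\lambda_k\omega}{\omega-\lambda_k},\qquad\eta=\frac{\epsilon g}8,\qquad\Delta=\frac{\epsilon n\eta}{16},
\]
and let $\omega_0=1-2\eta$ and $\omega_1=1-\eta$. For $\omega\ge\omega_0$ we have $\omega-\lambda_k\ge(1-\epsilon/4)(1-\lambda_k)$. Hence
\begin{equation}\label{psi}
\psi'(\omega)=n-\sum_k\frac{\lambda_k^2}{(\omega-\lambda_k)^2}\ge\frac{\epsilon n}2,\qquad\psi(\omega_1)-\psi(\omega_0)\ge8\Delta .
\end{equation}
Note that $\Delta^2/n=\kappa/128^2$ and $\Delta\le n\eta\le ng$.

{\it Step 1: an upper bound for $\mu_1$.}
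Let $D=\diag(\lambda_k:k>j)$ and let $Z$ have rows $z_k^\top$, $k>j$. Then $\mu_1$ is the maximum of $2y^\top Zu-y^\top D^{-1}y$ over all $y$ and unit vectors $u$. Following Gordon (1985), compare
\[
y^\top Zu+|y|G_0\qquad\hbox{and}\qquad y^\top G_1+|y|\,u^\top G_2,
\]
where $G_0,G_1,G_2$ are independent and standard normal. The variances agree. The covariances of the first process exceed those of the second by $(|y||y'|-y^\top y')(1-u^\top u')\ge0$. Apply Slepian's inequality and restrict to $G_0\ge0$. Then use $2|y||G_2|\le\omega_0|G_2|^2+|y|^2/\omega_0$ and maximize over $y$. This gives
\[
P(\mu_1>s)\le2P\Big(\omega_0|G_2|^2+\sum_k\frac{\lambda_k\omega_0}{\omega_0-\lambda_k}G_{1k}^2>s\Big).
\]
The quadratic form has mean $\psi(\omega_0)$. Its weights are at most $2/g$, and their squares sum to at most $2n$. By (\ref{conc}), $\mu_1\le\psi(\omega_0)+\Delta$ except with probability $4e^{-c\kappa}$.

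{\it Step 2: a lower bound for a resolvent level.}
Let $\hat s>\mu_1$ solve $\tr\hat R=1/\omega_1$, where $\hat R=(\hat sI-S)^{-1}$. Put $s=\psi(\omega_1)-\Delta$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals one below $s-2\Delta$ and zero above $s-\Delta$, with $|\varphi'|\le2/\Delta$. As a function of the $z_k$, $\varphi(\hat s)$ has compact support. There, $R=(sI-S)^{-1}$ is positive definite, $\|R\|\le1/\Delta$ and $G:=\tr R<1/\omega_1$.

Apply Gaussian integration by parts in $z_k$ to the vector field $\varphi(\hat s)\lambda_k(1-\lambda_kG)^{-1}Rz_k$. The required derivatives are
\begin{gather*}
\operatorname{div}_k(Rz_k)=G+\lambda_kGz_k^\top Rz_k+\lambda_kz_k^\top R^2z_k,\\
\nabla_kG=2\lambda_kR^2z_k,\qquad\nabla_k\hat s=2\lambda_k\Pi z_k,\qquad\Pi=\hat R^2/\tr\hat R^2 .
\end{gather*}
Drop the nonnegative terms containing $z_k^\top R^2z_k$ and $z_k^\top R^3z_k$, and sum over $k$. We obtain
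\[
E\Big[\varphi(\hat s)\Big\{\sum_k\frac{\lambda_kG}{1-\lambda_kG}-\tr(RS)\Big\}\Big]\le2E\{|\varphi'(\hat s)|\tr(\Pi R\tilde S)\},
\]
where $\tilde S=\sum_k\lambda_k^2(1-\lambda_k/\omega_1)^{-1}z_kz_k^\top$.

Since $\tr(RS)=sG-n$, the term in braces on the left is $\{\psi(\omega)-s\}/\omega$ at $\omega=1/G>\omega_1$. By (\ref{psi}) and $\Delta\le\epsilon n/2$, it is at least $\Delta$. On the right, $\Pi R$ is positive semidefinite with trace at most $1/\Delta$. The weights in $\tilde S$ are at most $2/g$ and sum to at most $n$, so (\ref{conc}) gives $E\|\tilde S\|\le Cn/g$. Altogether,
\[
P\{\hat s\le\psi(\omega_1)-3\Delta\}\le E\varphi(\hat s)\le\frac{Cn}{g\Delta^3}\le\frac{Cn^2}{\Delta^4}\le\frac C{\kappa^2}.
\]

{\it Step 3: separation.}
Outside the exceptional events of Steps 1 and 2, $\hat s-\mu_1\ge4\Delta$. Put $s_*=\hat s-2\Delta$ and $R_*=(s_*I-S)^{-1}$. Then $\|R_*\|\le1/(2\Delta)$ and $\hat R\succeq R_*/2$. Thus
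\[
\tr R_*=\omega_1^{-1}+2\Delta\tr(\hat RR_*)\ge1+\eta+\Delta\tr R_*^2 .
\]
Let $Z_+=(z_1,\ldots,z_j)$, which is independent of $S$, and put $A=Z_+^\top R_*Z_+$. By (\ref{conc}), for $u\ge j$,
\[
\|A-(\tr R_*)I\|\le\Delta\tr R_*^2+Cu/\Delta
\]
except with conditional probability $2e^{-u}$. Take $u=\eta\Delta/C\ge c\kappa\ge j$. Then $A\succeq I$.

For $x=R_*Z_+y$ we have $x^\top(S+Z_+Z_+^\top-s_*I)x=y^\top(A^2-A)y\ge0$. These vectors form a space of dimension $j$, and $\mathbf Y^\top\mathbf Y\succeq S+Z_+Z_+^\top$. Hence $x_j\ge s_*$. By interlacing, $x_{j+1}\le\mu_1$ and $x_k\ge\mu_k$. For $k\ge j+2$ it follows that
\[
2\xi_k\ge\frac{x_j-x_{j+1}}{x_j-x_k}\ge\frac{s_*-x_{j+1}}{s_*-x_k}\ge\frac{2\Delta}{s_*-\mu_k}.
\]
Since $\tr R_*^2\ge(\tr R_*)^2/n\ge1/n$, we conclude that
\[
T_j\ge\Delta^2\tr R_*^2-(j+1)/4\ge\Delta^2/n-j>c\kappa .
\]
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm-order}.}
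By Theorem~\ref{thm-real}, the test $\{T_j>\tau_j\}$ of $H_j$ has level at most $\alpha/j^3$. Part~(I) of Theorem~\ref{thm-power} gives $P(T_j>\tau_j)\le C_\epsilon\sqrt\alpha\,j^{-3/2}$ for $q<j\le J$, and we sum over $j$. The second claim is Part~(II), since $c\kappa_q\ge\tau_q$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm-factor}.}
Let $x_i$ and $\mu_i$ be the eigenvalues of $\mathbf Y^\top\mathbf Y$ and $\mathbf U^\top\mathbf U$, and let $T_i^U$ be the cliff statistics of $\mathbf U$. By Theorem~\ref{thm-real}, Theorem~\ref{thm-power}(I) and Condition B2,
\[
P(T_i^U>x)\le C_\epsilon\{\log(np)\}^{1/2}e^{-x/8}\qquad(i\le J+d).
\]
Hence $\max_{i\le J+d}T_i^U=O_p\{\log(n\log p)\}$.

Since $\mathbf{BF}$ has rank at most $d$, Weyl's inequalities give $x_{i+d}\le\mu_i$ and $\mu_{i+d}\le x_i$. So the numbers of $x_i$ and of $\mu_i$ in any interval differ by at most $2d$.

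For an interval $\mathcal E$ of half-length $r$, put $w_{\mathcal E}(s)=r/\{r+\dist(s,\mathcal E)\}$. Take $d<j\le J$ and $\mathcal E=[x_{j+1},x_j]$, so that $T_j+2=\sum_kw_{\mathcal E}(x_k)^2$. We have $\mathcal E\subset[\mu_{j+d+1},\mu_{j-d}]$. So $\mathcal E$ meets some $\mathcal E'=[\mu_{i+1},\mu_i]$ with $|i-j|\le d$ and half-length at least $r/(2d+1)$. Since $\dist(s,\mathcal E')\le\dist(s,\mathcal E)+2r$, we get $w_{\mathcal E}\le(4d+3)w_{\mathcal E'}$. The upper level sets of $w_{\mathcal E}$ are intervals, and therefore
\[
T_j+2\le2d+\sum_kw_{\mathcal E}(\mu_k)^2\le2d+(4d+3)^2(T_i^U+2).
\]
This proves $P(\hat d>d)\to0$.

Now put $\Delta=n\|\Psi\|+(n\tr\Psi^2)^{1/2}$. By (\ref{conc}), $\|\mathbf U^\top\mathbf U-(\tr\Psi)I\|\le C_0\Delta$ with probability tending to one, for an absolute constant $C_0$. Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $\mathbf{BF}$. By independence, $E\|\Pi_1\mathbf U\Pi_2\|^2\le d^2\|\Psi\|=o(\Delta)$. For unit vectors $u$ in the row space,
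\[
|\mathbf Yu|^2\ge\tfrac12|\mathbf{BF}u|^2-2\|\Pi_1\mathbf U\Pi_2\|^2+|\mathbf Uu|^2 .
\]
If $C\ge10C_0$ in Condition B3, then $x_d\ge\tr\Psi+3C_0\Delta$ with probability tending to one. Weyl's inequalities also give $|x_k-\tr\Psi|\le C_0\Delta$ for $d<k\le n-d$. So at the index $j=d$ we have $\xi_k\ge1/3$ for $d+2\le k\le n-d$. Thus $T_d\ge(n-2d-1)/9>\tau_n^*$ with probability tending to one. \hfill$\Box$

\bigskip
\leftline{\large\bf References}

\begin{description}
\item Anderson, T. W. (1963). Asymptotic theory for principal component analysis. {\it Annals of Mathematical Statistics}, {\bf 34}, 122--148.
\item Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\it Journal of Multivariate Analysis}, {\bf 106}, 167--177.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\it Annals of Probability}, {\bf 33}, 1643--1697.
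\item Bartlett, M. S. (1954). A note on the multiplying factors for various $\chi^2$ approximations. {\it Journal of the Royal Statistical Society, Series B}, {\bf 16}, 296--298.
\item Biane, P., Bougerol, P. and O'Connell, N. (2005). Littelmann paths and Brownian paths. {\it Duke Mathematical Journal}, {\bf 130}, 127--167.
\item Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. {\it Journal of Multivariate Analysis}, {\bf 29}, 127--136.
\item Cattell, R. B. (1966). The scree test for the number of factors. {\it Multivariate Behavioral Research}, {\bf 1}, 245--276.
\item Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. {\it Annals of Statistics}, {\bf 45}, 2590--2617.
\item Ding, X. and Yang, F. (2022). Tracy--Widom distribution for heterogeneous Gram matrices with applications in signal detection. {\it IEEE Transactions on Information Theory}, {\bf 68}, 6682--6715.
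\item Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. {\it Annals of Statistics}, {\bf 45}, 1810--1833.
\item D\"ornemann, N. and Lopes, M. E. (2025). Tracy--Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. {\it Israel Journal of Mathematics}, {\bf 50}, 265--289.
\item Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. {\it American Journal of Mathematics}, {\bf 79}, 87--120.
\item Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. {\it Journal of Mathematical Physics}, {\bf 21}, 411--421.
\item James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. {\it Annals of Mathematical Statistics}, {\bf 35}, 475--501.
\item James, A. T. (1969). Tests of equality of latent roots of the covariance matrix. In {\it Multivariate Analysis II} (P. R. Krishnaiah, ed.), 205--218. New York: Academic Press.
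\item Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. {\it Biometrika}, {\bf 43}, 128--136.
\item Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. {\it Econometrica}, {\bf 77}, 1447--1479.
\item Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. {\it Review of Economics and Statistics}, {\bf 92}, 1004--1016.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\it Annals of Statistics}, {\bf 41}, 1204--1231.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. {\it Annals of Statistics}, {\bf 46}, 2416--2451.
\item Qiu, J., Li, Z. and Yao, J. (2023). Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. arXiv:2309.00870.
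\item {\it Spectral reduction of sample covariance matrices and applications to principal component analysis} (2026). arXiv:2612.16989.
\item Talagrand, M. (2003). {\it Spin Glasses: A Challenge for Mathematicians.} Berlin: Springer.
\item Vershynin, R. (2018). {\it High-Dimensional Probability.} Cambridge: Cambridge University Press.
\item Zeng, Y. and Zhu, L. (2019). Order determination for spiked models. arXiv:1910.14498.
\item Zhu, X., Wang, T. and Zhu, L. (2016). Dimensionality determination: a thresholding double ridge ratio criterion. arXiv:1608.04457.
\end{description}

\end{document}
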